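# Globally optimal ocular dominance patterns: Patches with halos in the strongly selective limit of wire length minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the wiring model of Chklovskii and Koulakov, each neuron receives $N_s$ connections from neurons of its own eye and $N_o$ from neurons of the other eye. We minimize wire length in the continuous version of this model over all periodic layouts, with no restriction on shape or period. In the limit $N_o/N_s\to0$, at any fixed proportion of the two eyes, we find the sharp asymptotics of the minimum. The excess length is proportional to $(N_o/N_s)^{6/7}$, with a coefficient determined by a variational problem for a single patch. Stripes are not optimal in this limit, even for equal eyes. Every asymptotically optimal layout separates into large, almost monocular territories. There the rarer eye forms patches in a locally triangular arrangement, surrounded by dilute halos whose averaged density decays as the $-2/3$ power of distance. For equal eyes and $N_s/N_o$ close to but different from one, we construct layouts that beat stripes and circular patches of every period. Finally, uniform intermixing of the two eyes is optimal if and only if $N_s=N_o$. We do not determine the optimum at intermediate ratios.

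## I. INTRODUCTION

A neuron in primary visual cortex usually prefers one eye. In many mammals, neurons with the same preference are grouped into stripes or patches, which make up the ocular dominance (OD) pattern. Mitchison (1991) proposed that this grouping serves to shorten the connections within the cortex.

Chklovskii and Koulakov (1999) turned the proposal into a minimization problem with two parameters. One is the fraction $f$ of left-eye neurons. The other is the ratio $N_s/N_o$ of same-eye to other-eye inputs per neuron. They compared a uniform mixture (*Salt and Pepper*), parallel bands (*Stripes*) and lattices of discs (*Patches*). The mixture won in a narrow band around $N_s=N_o$. Elsewhere Stripes won for $f$ roughly between $0.4$ and $0.6$, and Patches won outside this range. Koulakov and Chklovskii (2003) supported this picture by simulated annealing, and explained the transition by an interface argument for $N_s\gg N_o$.

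The explanation of OD patterns by wiring economy rests on the claim that no other layout is shorter. Is this so? What does the principle select when no list of candidates is supplied? As far as we know, these questions have not been answered rigorously in the continuous model for any $N_s\ne N_o$ with both numbers positive.

We answer them to leading order for $N_s\gg N_o$, and the answer is a new phase. A few stray left-eye neurons inside a right-eye region can supply all the other-eye input needed around them. The strays in turn need same-eye input, which a sparse array of left-eye patches can supply. Together, strays and patches do the work of a border between columns at much lower cost. The result has three length scales: the size of a patch, the distance between patches and, in between, the reach of an other-eye connection. We also show that none of the three original phases is optimal for equal eyes and small nonzero selectivity, and that the Salt and Pepper band has zero width.

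The closest mathematical work concerns block copolymers and related models. It includes the reduction of droplets to points (Choksi and Peletier, 2010), triangular order for points with a transport cost (Bourne et al., 2014; Bourne and Cristoferi, 2021), and optimality of stripes for perimeter with pair repulsion (Daneri and Runa, 2019; Reggiani, 2026). Wire length is not a pair interaction, because the reach of each neuron depends on the layout. Our main task is to extract the points, and the effective cost between them, from an arbitrary layout. Triangular order then follows from theorems of Fejes Tóth (1972) and Gruber (2001).

## II. RESULTS

We state the model and all the results first. The proofs occupy subsections A–C.

*The model.* The total density of neurons is one. A *layout* is a measurable function $u:\mathbb R^2\to[0,1]$ that is periodic under some lattice. The densities of the two eyes are $u_L=u$ and $u_R=1-u$. Brackets denote the spatial mean, and $f=\langle u\rangle\in(0,1)$.

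For a density $w$, let $m_w(x,t)$ be its mass in the open disc $B(x,t)$. Connecting $x$ to the nearest $N$ neurons of this density takes the length
$$C_N[w](x)=\int_0^\infty\big(N-m_w(x,t)\big)_+\,dt .$$
This is a version of the distance to a measure of Chazal et al. (2011). The wire length per neuron in the continuous model of Chklovskii and Koulakov (1999) is
$$\mathcal L(u)=\Big\langle\sum_{i,j\in\{L,R\}}u_i\,C_{N_{ij}}[u_j]\Big\rangle, \tag{1}$$
where $N_{ij}=N_s$ for $i=j$ and $N_{ij}=N_o$ otherwise. A dilation multiplies $N_s$ and $N_o$ by a common factor, so we may normalize them as convenient.

*Central results.* For strong selectivity, put $N_s=\pi$ and $N_o=\pi\varepsilon$. A neuron in a purely monocular region spends $2\pi/3$ on its same-eye connections. We study the excess
$$E(u)=\mathcal L(u)-\frac{2\pi}3 .$$
The same-eye part of $E$ has the density
$$s[u]=\sum_{i}u_i\Big(C_\pi[u_i]-\frac{2\pi}3\Big)\ge0,$$
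with the convention $0\cdot\infty=0$. This expression also makes sense for nonperiodic functions. Define
$$\kappa=\inf_p S(p),\qquad S(p)=\int_{\mathbb R^2}s[p],$$
where $p:\mathbb R^2\to[0,1]$ is measurable and is neither $0$ almost everywhere nor $1$ almost everywhere. We show below that $0<\kappa<\infty$ and that the infimum is attained. In a minimizer, one eye has finite total mass. We call a minimizer an *optimal patch*.

Let $\mu=\int_H|x|^{1/3}dx\approx0.709$, where $H$ is the regular hexagon of unit area centered at the origin. Set
$$n_*=\Big(\frac{3^{1/3}\pi\mu\,\varepsilon}{6\kappa}\Big)^{6/7},\qquad \ell=\varepsilon^{-3/7}.$$
Thus $n_*$ is a constant multiple of $\ell^{-2}=\varepsilon\ell^{1/3}$.

**Theorem 1 (minimal length).** *Let $\varepsilon\to0$ with $f\in(0,1)$ fixed or, more generally, with $\min(f,1-f)/\varepsilon^{6/7}\to\infty$. Then*
$$\inf_{\langle u\rangle=f}E(u)=(1+o(1))\,7\kappa n_* .$$
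*At fixed $f$, Salt and Pepper, sharp Stripes and sharp Patches of any period all have $E\ge c_f\,\varepsilon^{1/2}$, with $c_f>0$.*

Here and below, Patches are equal disjoint discs on a triangular or square lattice. The excess length of the original phases is therefore too large by a factor at least of order $\varepsilon^{-5/14}$.

**Theorem 2 (shape of optimal layouts).** *Let $\varepsilon\to0$ along a sequence, and let the layouts $u$ satisfy $E(u)=(1+o(1))7\kappa n_*$. There are periodic point sets $X$ of density $(1+o(1))n_*$ with the following properties, where $d(x)=\operatorname{dist}(x,X)$.*

*(a) Triangular order. Put $a=(2/(\sqrt3\,n_*))^{1/2}$. All but a fraction $o(1)$ of the points $z\in X$ have exactly six other points of $X$ within distance $1.1a$. Up to errors $o(a)$, these six form a regular hexagon of radius $a$ about $z$.*

*(b) Patches. All but a fraction $o(1)$ of the points of $X$ lie within $o(\ell)$ of a point $z'$ for which $u(z'+\cdot)$ is $o(1)$-close to an optimal patch. Closeness refers to any fixed metric for weak-\* convergence of $[0,1]$-valued functions.*

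*(c) Territories. For each fixed $A$, the mean of $u$ over a square of side $A\ell$ is $o(1)$ or $1-o(1)$, except for a fraction $o(1)$ of the positions of the square.*

*(d) Halos. There are an open periodic set $G$ of area fraction $1-o(1)$ and a function $w$, equal to $u_L$ or to $u_R$ on each component of $G$, such that*
$$\Big\langle\psi\,d\,\big(w\mathbf 1_G-\varepsilon(3d)^{-2/3}\big)\Big\rangle=o(\ell^{-2}).$$
*This holds uniformly over functions $\psi$ with the same period lattice, $|\psi|\le1$ and $|\nabla\psi|\le1/\ell$.*

The quantity $\langle d\,\varepsilon(3d)^{-2/3}\rangle$ has order $\ell^{-2}$. So (d) identifies the averaged density of the rarer eye to leading order.

For weak selectivity, put $N_s=\pi(1+\delta)/2$ and $N_o=\pi(1-\delta)/2$. Now $2\pi/3$ is the length a neuron would need if it could ignore eye preference altogether. Write $D(u)=\mathcal L(u)-2\pi/3\ge0$.

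**Theorem 3 (weak selectivity).** *Let $f=1/2$ and let $\delta\to0$ from either side. Then $\inf D=o(\delta^2)$, and any layouts with $D=o(\delta^2)$ become completely segregated: $\langle u(1-u)\rangle\to0$. In contrast, there is $c>0$ such that, for small $|\delta|$, Salt and Pepper, Stripes and Patches of every period and contrast have $D\ge c\delta^2$.*

**Theorem 4 (no segregation).** *For $f\in(0,1)$ and $N_s,N_o>0$, Salt and Pepper minimizes $\mathcal L$ among layouts of mean $f$ if and only if $N_s=N_o$.*

*Elementary estimates.* Let $K_r(x)=(r-|x|)_+$. Then $\int K_r=\pi r^3/3$ and $K_r*w(x)=\int_0^r m_w(x,t)\,dt$. For every $r>0$ it follows that
$$C_N[w]=Nr-K_r*w+\int_0^r(m_w-N)_+\,dt+\int_r^\infty(N-m_w)_+\,dt. \tag{2}$$
In particular,
$$C_N[w](x)\ \ge\ Nr-K_r*w(x)\ \ge\ r\big(N-m_w(x,r)\big). \tag{3}$$
Taking $N=\pi$ and $r=1$ gives
$$s[u]\ge u\,K_1*(1-u)+(1-u)\,K_1*u. \tag{4}$$
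If both $w$ and $w'$ have mass at least $N$ in $B(x,T)$, then
$$C_N[w](x)\le NT,\qquad |C_N[w](x)-C_N[w'](x)|\le T\,m_{|w-w'|}(x,T). \tag{5}$$
Finally, $C_N[w]$ decreases as $w$ increases, and $C_N[c]=\frac23N\sqrt{N/(\pi c)}$ for a constant density $c$.

### A. Strong selectivity

*The cost of a single patch.* Call a point $x$ *$\rho$-mixed* if each eye has mass at least $1$ in $B(x,\rho)$. The following lemma says that every such encounter between the eyes costs almost $\kappa$ or more.

**Lemma.**

*(i) We have $0<\kappa<\infty$, and the infimum is attained. In a minimizer, one eye has finite total mass, which is at least $\pi$.*

*(ii) For all $\rho,\theta>0$ there is $\Lambda\ge2\rho$ such that $\int_{B(z,\Lambda)}s[u]\ge\kappa-\theta$ for every $u$ and every $\rho$-mixed point $z$ of $u$.*

*(iii) There are compactly supported $p$ with $\int p>\pi$ and $S(p)$ arbitrarily close to $\kappa$.*

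*Proof.* The indicator of a disc of radius $2$ has finite $S$, so $\kappa<\infty$. We make two observations.

First, if $p_j\to p$ weak-\* and $\Lambda_j\to\infty$, then
$$S(p)\le\liminf_j\int_{B(0,\Lambda_j)}s[p_j]. \tag{6}$$
To see this, cut off the integral defining $C_\pi$ at $t=T\ge1$. The truncated costs are still at least $2\pi/3$. They converge pointwise and boundedly, since the masses of discs converge. Hence the truncated energies of any fixed disc converge. Now let $T$ and the disc increase. Note also that being $\rho$-mixed at the origin passes to weak-\* limits.

Second, put $\rho_0=\kappa+4$. We claim:

(†) If a connected open set $U$ contains mass at least $1$ of each eye and $\int_Us[u]\le\kappa+1$, then $U$ contains a $\rho_0$-mixed point.

For each eye $i$, some $x\in U$ has $C_\pi[u_i](x)\le2\pi/3+\kappa+1<\rho_0$. By (3), $m_{u_i}(x,\rho_0)>\pi-1$ at this point. The two closed sets $\{m_{u_i}(\cdot,\rho_0)\ge1\}$ thus both meet $U$, and they cover the plane. Since $U$ is connected, they intersect in $U$.

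If (ii) failed, translated counterexamples with $\Lambda\to\infty$ would have a weak-\* limit point that is $\rho$-mixed at the origin. By (6) it would have $S\le\kappa-\theta$, contrary to the definition of $\kappa$.

For (i), note that an admissible $p$ with finite $S$ has mass at least $\pi$ of each eye. Otherwise one of the costs $C_\pi$ would be identically infinite. By (†) with $U=\mathbb R^2$, a minimizing sequence can be translated to be $\rho_0$-mixed at the origin. Then (6) gives a minimizer $p$. If $S(p)=0$, (4) forces $p(x)(1-p(y))=0$ for almost all pairs with $|x-y|<1$. This gives $p\equiv0$ or $p\equiv1$, which is excluded. So $\kappa>0$.

Next, tile the plane by squares $Q$ of side $1/3$, and let $p_Q$ be the mean of $p$ on $Q$. By (4), $\sum p_Q(1-p_{Q'})<\infty$, where the sum is over ordered pairs of equal or edge-adjacent squares. Thus $\sum\min(p_Q,1-p_Q)<\infty$, and only finitely many adjacent pairs have $p_Q\ge1/2>p_{Q'}$. Outside a large square, all $p_Q$ therefore lie on the same side of $1/2$. After exchanging the eyes if necessary, $p$ is integrable. This proves (i).

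For (iii), write $S=S_1+S_2$, the contributions of the eyes with densities $p$ and $1-p$. On a bounded subset of $L^1$, the estimates (5) apply to $1-p$ with a common $T$. So $S_2$ is Lipschitz there in the $L^1$ norm.

Put $p_t=p(\cdot/t)$ with $t>1$. Then $\int p_t>\pi$ and $C_\pi[p_t](tx)\le t\,C_\pi[p](x)$. Hence $\limsup_{t\downarrow1}S_1(p_t)\le S_1(p)$, and $S(p_t)\to\kappa$ as $t\downarrow 1$.

It remains to truncate $p_t$. For large $|x|$ we have $m_p(x,|x|/2)\le1$, so $C_\pi[p](x)\ge|x|$ by (3). Therefore $\int|x|p<\infty$, and the same holds for $p_t$. Choose $T_0$ with $m_{p_t}(0,T_0)>\pi$. For $T\ge T_0$, the function $p_t\mathbf 1_{B(0,T)}$ has cost $C_\pi\le\pi(|x|+T_0)$. By dominated convergence its $S_1$ tends to $S_1(p_t)$ as $T\to\infty$. Its $S_2$ converges by continuity in $L^1$. ∎

*A lattice of patches with halos.* We now prove the upper bound in Theorem 1. Fix $p$ as in (iii), supported in $B(0,T)$ with $T\ge1$. Let $X$ be the triangular lattice of density $n_*$, and let $d=\operatorname{dist}(\cdot,X)$. For small $\varepsilon$, define the layout
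$$u=P+h,\qquad P=\sum_{z\in X}p(\cdot-z),\qquad h=\varepsilon(3d)^{-2/3}\,\mathbf 1_{\{d>T\}} .$$
Here $h\le\varepsilon$, $\langle h\rangle=O(\ell^{-3})$ and $\langle u\rangle=O(\ell^{-2})$. There are four kinds of connections.

1. *Same-eye inputs of left-eye neurons.* A patch neuron can use its own patch. A halo neuron can use the nearest patch, at cost at most $\pi(d+T)$. The contribution to $E$ is at most $n_*S_1(p)+\frac13\pi\varepsilon\langle(3d)^{1/3}\rangle+O(\ell^{-3})$.

2. *Same-eye inputs of right-eye neurons.* These have bounded reach. Without the halo they contribute $n_*S_2(p)$. By (5), the halo adds $O(\langle h\rangle)$.

3. *Other-eye inputs of right-eye neurons.* Where $d\ge\ell^{1/2}$, the density $h$ is constant up to a factor $1+o(1)$ on the disc of radius $2(3d)^{1/3}$. So $C_{\pi\varepsilon}[u]=(1+o(1))\frac23\pi\varepsilon(3d)^{1/3}$ there. The remaining area fraction is $O(1/\ell)$. On it $C_{\pi\varepsilon}[u]=O(\varepsilon\ell^{1/3})$, because $h\ge c\,\varepsilon\ell^{-2/3}$ wherever $d>T$.

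4. *Other-eye inputs of left-eye neurons.* These have bounded reach and contribute $O(\varepsilon\langle u\rangle)$.

The Voronoi cells of $X$ are regular hexagons. By the definition of $n_*$,
$$\pi\varepsilon\langle(3d)^{1/3}\rangle=3^{1/3}\pi\mu\,\varepsilon\,n_*^{-1/6}=6\kappa n_* .$$
Adding the four contributions gives $E(u)\le(S(p)+6\kappa+o(1))\,n_*$.

We still have to obtain the prescribed $f$. For small $\varepsilon$, the hypothesis gives $\langle u\rangle<f<1-\langle u\rangle$. Choose axes along a rectangular sublattice of $X$, and let $W$ be a large horizontal period. Use $u$ on $0\le x_1<tW$ and $1-u$ on $tW\le x_1<W$, and repeat periodically. By continuity, some $t$ gives mean exactly $f$.

Now let $W\to\infty$ at fixed $\varepsilon$. Both bands become wide, and the reach of every neuron stays bounded. The cost density is invariant under exchange of the eyes. It therefore differs from that of $u$ only within a bounded distance of the band edges, and only by a bounded amount. The mean cost changes by $O(1/W)$. So the infimum at fraction $f$ is at most $E(u)$. Letting $S(p)\downarrow\kappa$ proves the upper bound.

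*Finding the patches in an arbitrary layout.* For the lower bound, take any sequence of layouts with $\varepsilon\to0$ and $E(u)=O(\ell^{-2})$. No assumption on $f$ is needed. For small $\theta>0$, put $\rho=\theta^{-5}$ and take $\Lambda$ from part (ii) of the Lemma. We let $\theta\to0$ so slowly that
$$\Lambda\le\theta^2\ell,\qquad 3(\ell/\theta)^{1/3}\le\theta^2\ell. \tag{7}$$
By passing to a sublattice, we may assume that the nonzero vectors of the period lattice are longer than $10\ell/\theta$. All sets below are chosen on the corresponding torus and extended periodically.

Let $Z$ be the set of $\rho$-mixed points. Its complement is the disjoint union of the two open sets $\{m_{u_i}(\cdot,\rho)<1\}$. On the $i$th of these we call $i$ the *rarer eye* and put $w=u_i$. On $Z$ we put $w=0$. The rarer eye is constant on any connected set that avoids $Z$.

By (3), a neuron of the rarer eye spends at least $(\pi-1)\rho$ on its same-eye inputs. So $s[u]\ge\rho w$, and
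$$\langle w\rangle=O(\theta^5\ell^{-2}). \tag{8}$$

Let $Y$ be a maximal $2\Lambda$-separated subset of $Z$. The discs $B(z,\Lambda)$, $z\in Y$, are disjoint, and each carries energy
$$e_z=\int_{B(z,\Lambda)}s[u]\ge\kappa-\theta .$$
Write $\bar e$ for the sum of the $e_z$ per unit area. Add to $Y$ a maximal $\ell/\theta$-separated subset of the torus, whose density is $O(\theta^2\ell^{-2})$. Call the union $X$, let $n$ be its density, and put $d=\operatorname{dist}(\cdot,X)$. Then
$$d\le\ell/\theta,\qquad n=O(\ell^{-2}),\qquad \bar e\ge\kappa n-o(\ell^{-2}). \tag{9}$$
Every point of $Z$ is within $2\Lambda$ of $Y$. Hence the disc $B(y,d(y)-2\Lambda)$ avoids $Z$ whenever its radius is positive.

Define
$$G_0=\{x:\ d(x)\ge\theta\ell,\ \ m_w(x,2\ell/\theta)\le\theta\},$$
and let $G$ be the open $\theta^2\ell$-neighborhood of $G_0$. By (8), (9) and Markov's inequality, the complement of $G_0$ has area fraction at most
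$$\pi\theta^2\ell^2n+4\pi\ell^2\theta^{-3}\langle w\rangle=O(\theta^2). \tag{10}$$
Every $y\in G$ satisfies $d(y)\ge\theta\ell/2$ and $m_w(y,d(y))\le\theta$. In particular, $G$ avoids $Z$ and all the discs $B(z,\Lambda)$, $z\in Y$.

*Competition between the two kinds of wiring.* A stray neuron lengthens the same-eye wiring and shortens the other-eye wiring. We bound both effects linearly in $w$, in such a way that they can be made to cancel.

For $y\in G$, apply (3) to the rarer eye with radius $d(y)-2\Lambda$. Its density equals $w$ throughout this disc, so
$$s[u](y)\ge w(y)\Big[(\pi-\theta)\big(d(y)-2\Lambda\big)-\frac{2\pi}3\Big]\ge(1-O(\theta))\,\pi\,w(y)\,d(y).$$
Consequently
$$\langle s[u]\rangle\ge\bar e+(1-O(\theta))\,\pi\langle wd\,\mathbf 1_G\rangle,\qquad\text{and so}\qquad\langle wd\,\mathbf 1_G\rangle=O(\ell^{-2}). \tag{11}$$

For the other-eye wiring, take a periodic function $\varphi$ with $\frac12\le\varphi\le\frac32$ and $|\nabla\varphi|\le1/\ell$. Theorem 1 needs only $\varphi=1$. We use the trial radius
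$$r(x)=\varphi(x)\,(3d(x))^{1/3}.$$
By (7), $r\le\theta^2\ell$. For $x\in G_0$ the disc $B(x,r(x))$ avoids $Z$, and the commoner eye has density $1-w(x)$ at $x$. By (3), the density of other-eye wire length at $x$ is at least
$$\pi\varepsilon\,r(x)\big(1-w(x)\big)-\int K_{r(x)}(x-y)\,w(y)\,dy. \tag{12}$$

We multiply (12) by $\mathbf 1_{G_0}$ and average. Since $\varepsilon r=O(\theta^{-1/3}\ell^{-2})$, estimates (8) and (10) show that the first term gives $\pi\varepsilon\langle r\rangle-o(\ell^{-2})$.

In the second term, only pairs with $|x-y|<\theta^2\ell$ contribute. For these pairs $y\in G$ and $r(x)=(1+O(\theta))\,r(y)$, because $d$ is $1$-Lipschitz and $d(x)\ge\theta\ell$. Thus
$$\int_{G_0}K_{r(x)}(x-y)\,dx\le(1+O(\theta))\frac\pi3r(y)^3\,\mathbf 1_G(y)=(1+O(\theta))\,\pi\varphi(y)^3d(y)\,\mathbf 1_G(y).$$
We apply Fubini's theorem on the torus and add (11). Uniformly in $\varphi$, this gives
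$$E(u)\ge\bar e+\pi\varepsilon\big\langle\varphi\,(3d)^{1/3}\big\rangle+\pi\big\langle(1-\varphi^3)\,wd\,\mathbf 1_G\big\rangle-o(\ell^{-2}). \tag{13}$$
For $\varphi=1$ the unknown density $w$ drops out. What remains is a problem about the point set $X$.

*Selection of the triangular lattice.* We use two published results, specialized to the moment function $t^{1/3}$.

- The theorem on sums of moments (Fejes Tóth, 1972) states that for a square $J$ and any set $X'$ of $N$ points,
$$\int_J\operatorname{dist}(x,X')^{1/3}dx\ge\mu\,|J|\,(|J|/N)^{1/6}.$$
- The stability theorem (Gruber, 2001) concerns sets with $N\to\infty$ for which the ratio of the two sides tends to one. It states that all but $o(N)$ of their points have the hexagonal neighborhood described in Theorem 2(a), with $a=(2|J|/(\sqrt3N))^{1/2}$.

Apply these results to the part of a periodic set $X$ inside a very large square. We get $\langle d^{1/3}\rangle\ge\mu n^{-1/6}$, and asymptotic equality along a sequence implies triangular order. With $\varphi=1$ and $y=n/n_*$, inequalities (9) and (13) now give
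$$E(u)\ge\kappa n+\pi\varepsilon\langle(3d)^{1/3}\rangle-o(\ell^{-2})\ge\kappa n_*\big(y+6y^{-1/6}-o(1)\big). \tag{14}$$
The function $y+6y^{-1/6}$ has minimum $7$, attained only at $y=1$, and it diverges at $0$ and $\infty$. This proves the asymptotic formula of Theorem 1.

For the last assertion of that theorem, (4) bounds the excess length of Salt and Pepper below by a positive constant. For sharp Stripes or Patches of period $b$, (4) gives $\langle s\rangle\ge c\min(1,1/b)$. Also, a fixed fraction of their neurons lie at distance at least $cb$ from the other eye. So $E\ge c\min(1,1/b)+c\,\varepsilon b\ge c_f\,\varepsilon^{1/2}$. ∎

*The shape of optimal layouts.* Under the hypothesis of Theorem 2, every inequality leading from (13) with $\varphi=1$ to (14) is an equality up to $o(\ell^{-2})$. Hence
$$n\sim n_*,\qquad\langle d^{1/3}\rangle\sim\mu n^{-1/6},\qquad\bar e\sim\kappa n,\qquad E(u)=\bar e+\pi\varepsilon\langle(3d)^{1/3}\rangle+o(\ell^{-2}). \tag{15}$$
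Part (a) follows from the stability theorem.

For (b), note that $Y$ contains all but a fraction $o(1)$ of $X$. The numbers $e_z-\kappa+\theta$ are nonnegative and have mean $o(1)$. So $e_z\le\kappa+o(1)$ for all but a fraction $o(1)$ of the points. For such a point $z$, (†) gives a $\rho_0$-mixed point $z'\in B(z,\rho)$. Since $\Lambda-\rho\to\infty$, (6) shows that every weak-\* limit point of the functions $u(z'+\cdot)$ is an optimal patch. Compactness gives (b).

For (c), a horizontal or vertical segment of length $A\ell$ in random position meets $Z$ with probability at most $4\Lambda(A\ell+4\Lambda)n=o(1)$. So in all but a fraction $o(1)$ of the squares, all but a fraction $o(1)$ of the horizontal and vertical cross-sections avoid $Z$. The union of these cross-sections is connected, so it has a single rarer eye. That eye has density $w$ there, and (8) completes the argument.

For (d), put $\varphi=1+t\psi$ in (13), with $|t|\le1/2$, and subtract the last relation in (15). Using (11), we get
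$$3t\,\Big\langle\psi\,d\,\big(\varepsilon(3d)^{-2/3}-w\mathbf 1_G\big)\Big\rangle\le O(t^2\ell^{-2})+o(\ell^{-2}).$$
Take both signs of $t$, let $\varepsilon\to0$, and then let $t\to0$. This proves Theorem 2. ∎

### B. Weak selectivity

*Reduction to a quadratic expression.* Put $v=u_L-u_R$ and $V_t(x)=\int_{B(x,t)}v$. Give a left-eye neuron the sign $\sigma=1$ and a right-eye neuron the sign $\sigma=-1$.

Let $\alpha$ be $N_s$ minus the same-eye mass within distance $t$ of a neuron. Let $\alpha'$ be $N_o$ minus the other-eye mass. Then $\alpha+\alpha'=\pi(1-t^2)$ and $\alpha-\alpha'=\pi\delta-\sigma V_t$. We have the identity
$$\alpha_++\alpha'_+-(\alpha+\alpha')_+=\tfrac12\big(|\alpha-\alpha'|-|\alpha+\alpha'|\big)_+ .$$
So the wire length of the neuron exceeds $2\pi/3$ by exactly
$$\frac12\int_0^\infty\Big(|\pi\delta-\sigma V_t|-\pi|1-t^2|\Big)_+dt. \tag{16}$$

Let $g=|\pi\delta-\sigma V_1|\le2\pi$. We always have $|V_t-V_1|\le\pi|1-t^2|$. For $t\le1$ the integrand is therefore at least $(g-4\pi(1-t))_+$, and (16) is at least $g^2/(16\pi)$. Suppose that the stronger bound
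$$|V_t-V_1|\le\tfrac\pi2|1-t^2|\quad\text{for all }x,t \tag{17}$$
holds. Then the integrand is at most $(g-\frac\pi2|1-t|)_+$, and (16) is at most $g^2/\pi$.

Averaging $g^2$ over the two eyes, with weights $(1+\sigma v)/2$, and then over space gives
$$Q=\big\langle\pi^2\delta^2(1-v^2)+(V_1-\pi\delta v)^2\big\rangle.$$
We have shown that
$$D\ge\frac Q{16\pi}\ \text{ always},\qquad D\le\frac Q\pi\ \text{ under (17)}. \tag{18}$$
The segregation claim of Theorem 3 follows at once.

The map $v\mapsto V_1$ multiplies a wave of wavenumber $t$ by
$$\beta(t)=\frac{2\pi J_1(t)}t=\sqrt{8\pi}\;t^{-3/2}\Big(\cos\big(t-\tfrac{3\pi}4\big)+O(1/t)\Big)\qquad(t\to\infty). \tag{19}$$
We therefore look for a function close to $\pm1$ whose wavenumbers all satisfy $\beta\approx\pi\delta$.

*A pattern without harmonics.* We use a bounded-martingale construction in the spirit of Riesz products. Define trigonometric polynomials in the angles $\omega_1,\omega_2,\dots$ by
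$$F_0=0,\qquad F_{j+1}=F_j+\tfrac12(1-F_j^2)\cos\omega_{j+1}.$$
By induction, $|F_j|\le1$. Let $y_j$ be the mean of $1-F_j^2$. The Cauchy–Schwarz inequality gives $y_{j+1}\le y_j-y_j^2/8$, so $y_j\to0$.

Fix $M$. Every frequency $\nu\in\mathbb Z^M$ of $F_M$ has last nonzero coordinate $\pm1$. In particular, $F_M$ has mean zero, and two of its frequencies are parallel only if they are equal or opposite. Choose one frequency from each opposite pair. For $\xi=(\xi_1,\dots,\xi_M)\in(\mathbb R^2)^M$, put
$$\lambda_\nu(\xi)=\Big|\sum_j\nu_j\xi_j\Big| .$$

Each $\lambda_\nu$ is analytic off a subspace of codimension two and is not differentiable on that subspace. These subspaces are distinct, so the functions $\lambda_\nu$ are linearly independent. The complement of their union is connected. Hence each nontrivial rational combination of the $\lambda_\nu$ vanishes only on a null set. We may therefore fix $\xi$ so that the numbers $\lambda_\nu$ are rationally independent.

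Let $k_0=c_0|\delta|^{-2/3}$, with $c_0$ so small that all the numbers
$$\tau_\nu=\frac{\pi\delta\,(k_0\lambda_\nu)^{3/2}}{\sqrt{8\pi}}$$
lie in $[-1,1]$. By Kronecker's theorem, the line $k\mapsto(k\lambda_\nu)_\nu$ is dense modulo $2\pi$. Its segments of a given length are translates of one another, so they become uniformly dense as the length grows. Hence there is $k\in[k_0,k_0+\sqrt{k_0}]$ with $\cos(k\lambda_\nu-3\pi/4)=\tau_\nu+o(1)$ for every $\nu$. By (19),
$$\beta(k\lambda_\nu)=\pi\delta+o(\delta)\quad\text{for every }\nu. \tag{20}$$

Replace each $k\xi_j$ by a rational vector $q_j$. Take it so close that (20) persists and the vectors $\sum_j\nu_jq_j$ remain distinct and nonzero. Then
$$v(x)=F_M(q_1\cdot x,\dots,q_M\cdot x)$$
is periodic. It satisfies $\langle v\rangle=0$, $\langle1-v^2\rangle=y_M$, and $V_1=\pi\delta v+o(\delta)$ uniformly.

The mean of $v$ over a circle of radius $t$ is $O((kt)^{-1/2})$, by the decay of $J_0$. So $|\partial_tV_t|=O(k^{-1/2}t^{1/2})$, which implies (17) for small $|\delta|$. By (18), $D\le\pi y_M\delta^2+o(\delta^2)$. Since $M$ is arbitrary, $\inf D=o(\delta^2)$.

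*Why Stripes and Patches lose.* The zeros of $\cos(t-3\pi/4)$ form the set $\pi/4+\pi\mathbb Z$. Multiplying one of them by $2$, $3$ or $4$ never gives another. By (19), there are $t_0,c_1>0$ with
$$|t^{3/2}\beta(t)|+|(jt)^{3/2}\beta(jt)|\ge c_1\qquad(t\ge t_0,\ j=2,3,4). \tag{21}$$

Let $v_0$ be the sharp Stripe or Patch pattern of unit period. Its spectrum contains arbitrarily long pairs $q,jq$ with $j\in\{2,3,4\}$. For Stripes, take $j=3$, since all odd harmonics are present. For Patches of radius $b$, the coefficient at a nonzero reciprocal lattice vector $q$ is proportional to $\beta(b|q|)$. By (21), for long $q$ at most one of the coefficients at $q,2q,4q$ vanishes.

Suppose that layouts $v=A\,v_0(k\,\cdot)$, with contrast $0\le A\le1$, had $D=o(\delta^2)$ along a sequence $\delta\to0$. By (18), $A\to1$, which already excludes Salt and Pepper. By (18) and Parseval's identity,
$$\beta(k|q|)=(1+o(1))\,\pi\delta$$
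for every fixed $q$ in the spectrum of $v_0$. Since $\beta(0)=\pi$, the numbers $k$ stay away from zero. Since $\beta(t)=O(t^{-3/2})$ and the spectrum is unbounded, $|\delta|k^{3/2}\to0$. Therefore $(k|q|)^{3/2}\beta(k|q|)\to0$ for every $q$ in the spectrum. A sufficiently long pair $q,jq$ now contradicts (21). This proves Theorem 3. ∎

### C. The uniform state

Put $f_j=\langle u_j\rangle$. The connection radii of Salt and Pepper are $r_{ij}=\sqrt{N_{ij}/(\pi f_j)}$.

If $N_s=N_o=N$, then (1) and (3) give
$$\mathcal L(u)=\sum_j\langle C_N[u_j]\rangle\ge\sum_j\Big(Nr_{jj}-\frac\pi3r_{jj}^3f_j\Big).$$
Equality holds for $u\equiv f$, so Salt and Pepper is optimal.

Now let $N_s\ne N_o$. Take $u=f+A\cos(kx_1)$, with a fixed $0<A<\min(f,1-f)$ and large $k$. By (19), $m_{u_j}(x,r_{ij})-N_{ij}=O(k^{-3/2})$. Both densities are bounded below, so
$$|m_{u_j}(x,t)-m_{u_j}(x,r_{ij})|\ge c\,|t-r_{ij}| .$$
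The two integrals in (2), taken with $r=r_{ij}$, are therefore $O(k^{-3})$.

The Fourier transform of $K_r$ is
$$\frac{2\pi}{k^3}\int_0^{kr}tJ_1(t)\,dt=\frac{2\pi}{k^3}\Big(-krJ_0(kr)+\int_0^{kr}J_0\Big)=-\sqrt{8\pi r}\;k^{-5/2}\cos\big(kr-\tfrac\pi4\big)+O(k^{-3}).$$
With $\sigma_L=1$ and $\sigma_R=-1$, substitution in (1) and (2) gives
$$\mathcal L(u)-\mathcal L(f)=\sqrt{2\pi}\,A^2k^{-5/2}\sum_{i,j}\sigma_i\sigma_j\sqrt{r_{ij}}\,\cos\big(kr_{ij}-\tfrac\pi4\big)+O(k^{-3}).$$

The sum vanishes identically only if the unordered pairs $\{r_{LL},r_{RR}\}$ and $\{r_{LR},r_{RL}\}$ coincide. They do not, because their products have ratio $N_s/N_o$. The sum is thus a nonzero almost periodic function of $k$ with mean zero. It falls below a fixed negative number at arbitrarily large $k$, and there $\mathcal L(u)<\mathcal L(f)$. This proves Theorem 4. ∎

## III. DISCUSSION

### A. Comparison with earlier predictions

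For $N_s\gg N_o$, our results confirm that wiring economy arranges patches in triangular order. They contradict the prediction of Stripes for equal eyes, and with it the transition near $f=0.4$. In this limit the leading-order length and the local pattern are the same for every fixed $f$, up to exchange of the eyes. In units of the same-eye connection radius, the patches have size of order $1$ and spacing of order $(N_s/N_o)^{3/7}$. The other-eye connections in our construction reach a distance of order $(N_s/N_o)^{1/7}$.

Near $N_s=N_o$, the earlier calculations gave a Salt and Pepper band of finite width, flanked by weakly segregated patterns. Theorem 4 shows that the band is a line. Theorem 3 shows that, for equal eyes, the optimum next to this line is almost completely segregated.

These statements concern the continuous model, in which the numbers of connections are taken to be large first. The layouts used for Theorems 3 and 4 have fine structure, which a finite density of neurons would cut off. In both limits the savings are also a small part of the total length. Theorems 1–3 give no explicit thresholds for $N_s/N_o$. They therefore do not conflict with the stripes found by simulation at moderate ratios such as $N_s/N_o=3$ (Koulakov and Chklovskii, 2003), or with the comparison to macaque data. They do show that a derivation of periodic Stripes from this model must restrict the ratio, even when the eyes are equally represented.

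### B. Further development of the theory

First, the optimum at moderate ratios remains open. We do not know whether there is an interval of $N_s/N_o$ on which Stripes are exactly optimal.

Second, we have not computed $\kappa$ or the shape of an optimal patch. We have also not found the true order of $\inf D$ at weak selectivity.

Third, the wiring rules fix the number of inputs to a neuron but leave its outputs free. In our construction, a typical halo neuron projects to a number of neurons of order $(N_s/N_o)^{2/7}N_s$. A bound on outputs would obstruct this, so it is a natural ingredient to add if wiring economy is to explain stripes in strongly monocular circuits.
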